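# Optimal error exponents for empirical likelihood based variable selection in partially linear quantile regression models with missing responses

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how fast the probability of selecting a wrong model can decay in partially linear quantile regression with responses missing at random. For any $\lambda\ge0$, a profile empirical likelihood selector includes an inactive variable with probability at most $e^{-n\lambda}(n+1)^{-2}$. It misses an active variable with probability $\exp\{-n\mathcal E(\lambda)+o(n)\}$, where $\mathcal E$ is explicit. No selector that controls false inclusions at the same exponential rate over the whole model has a larger exponent. These results concern a fixed sparse law with a continuous conditional distribution function and a response rate below one. They allow $e^{o(n)}$ dependent covariates without moments, and a nonparametric component with any prescribed modulus of continuity. Under further conditions, including identifiability, overlap and Hölder smoothness above $1/2$, a refitted estimator is root-$n$ consistent, even if the response probabilities depend on earlier data in an unknown way.

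**Keywords:** Quantile regression, Partially linear model, Variable selection, Empirical likelihood, Error exponent.

**2000 AMS Classification:** 62G08, 62G20, 60F10

## 1. Introduction

Regression quantiles, introduced by Koenker and Bassett [1], describe the effect of covariates on any part of a response distribution. When one covariate acts nonlinearly, a standard model is

$$Y_i=X_i^T\beta+\theta(U_i)+\varepsilon_i,\qquad P(\varepsilon_i\le0\mid X_i,U_i)=\tau,\qquad i=1,\dots,n. \tag{1.1}$$

Here the triples $(X_i,U_i,Y_i)$ are i.i.d., $U_i\in[0,1]$ and $0<\tau<1$. The response is observed only when $\delta_i=1$. It is missing at random if the units are independent and

$$P(\delta_i=1\mid X_i,U_i,Y_i)=\pi(X_i,U_i). \tag{1.2}$$

Lee [2] studies efficient estimation in (1.1), and Lv and Li [3] treat missing responses by empirical likelihood. Penalized empirical likelihood is developed by Tang and Leng [4] and Chang et al. [5]. Tang and Zhao [6] apply it to (1.1)–(1.2). Their Theorems 2.2 and 2.3 state that the estimator is root-$n$ consistent and, with probability tending to one, sparse. They assume a fixed dimension, smoothness $r>1/2$ of $\theta$, a differentiable error density and a smooth $\pi$. For complete data, Sherwood and Wang [7] show that the oracle estimator is a local minimizer of a penalized quantile loss in ultra-high dimension. They assume bounded covariates and $r\ge1.5$.

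These results say that a selection error becomes unlikely. They do not say how unlikely it can be made, or which procedure makes it least likely. This paper answers both questions.

We keep the law of $(X,U,Y)$ fixed. The vector $X$ has $p\le\infty$ coordinates, of which the first $p_n\uparrow p$ are recorded, and $\beta$ has a finite support $S$. Besides (1.2), we allow

$$\delta_i=I(\xi_i\le\pi_i),\qquad \pi_i\ge\pi(X_i,U_i). \tag{1.3}$$

The $\xi_i$ are i.i.d. uniform variables independent of the triples. The probability $\pi_i$ is an unknown function of $(X_i,U_i)$ and of all variables of the units before $i$. The choice $\pi_i=\pi(X_i,U_i)$ gives (1.2).

Our results are as follows.

1. Sparsity holds with an exponential bound in finite samples. Only a bound on $|S|$ and a modulus of continuity of $\theta$ are needed.
2. If $\log p_n=o(n)$, the conditional distribution function is continuous and $E\pi<1$, we find the exact exponent for missing an active variable under (1.2). It is optimal among selectors valid over the whole model. The same holds for confidence sets for a coefficient.
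3. Under identifiability, overlap and regularity conditions, root-$n$ consistency holds for every $r>1/2$ under (1.3), with no smoothness of $\pi$.

We also give an example in which the penalized quantile loss has only a polynomially small error probability.

Optimal exponents for likelihood ratio tests go back to Hoeffding [8] and Blahut [9], whose tilting argument we use for the converse. Kitamura [10], Kitamura et al. [11] and Canay [12] obtain versions for empirical likelihood with finitely many unconditional moments. Finesso et al. [13] and Chambaz [14] treat order selection. We know of no earlier result of this kind for a conditional quantile model with a nonparametric component and growing dimension. We borrow the pivotal distribution of residual signs from [15], the intersection of accepted models from [16], and sample compression from [17].

For adaptively collected data, Lin et al. [18] study partially linear mean regression with known or consistently estimated selection probabilities. Our refit uses instruments computed from past data, as in online decorrelation [19] and defensive forecasting [20]. It also uses Haar potentials, as in [21], and variance stabilizing weights, as in [22].

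Unlike [7], we do not treat growing supports or vanishing signals. Our selector differs from that of [6] and requires a combinatorial search. We make no claim of computational efficiency.

Section 2 gives the selector and its exponent, Section 3 the refit, and Section 4 the example. Conditions and proofs are collected in Section 5.

## 2. Variable selection via profile empirical likelihood

Choose a sparsity bound $d_n$, integers $K_n$ and $l_n$, and a tolerance $\zeta_n>0$. A *candidate* is a function $q(x,u)=x^Tb+g(u)$, where $b\in\mathbb R^{p_n}$ has at most $d_n$ nonzero entries and $g$ is constant on each of $K_n$ equal subintervals of $[0,1]$.

The multiples of $2^{-l_n}$ in $[-l_n,l_n]$ cut the real line into intervals, which we take to be closed on the left. Let $A\subset\{1,\dots,p_n\}$ have $\min(l_n,p_n)$ elements. Classify the units by the intervals that contain $U_i$, $q(X_i,U_i)$ and $X_{ij}$, $j\in A$. There are at most

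$$L_n=(2l_n2^{l_n}+2)^{l_n+2}$$

classes. Let $N_\nu$ be the number of complete cases in class $\nu$, and let $F_\nu^\pm$ be the proportion of them with $Y_i\le q(X_i,U_i)\pm\zeta_n$. Write $\mathrm{kl}(a,b)=a\log\frac ab+(1-a)\log\frac{1-a}{1-b}$, and define

$$R(q)=\max_A\sum_\nu N_\nu\min_{F_\nu^-\le F\le F_\nu^+}\mathrm{kl}(F,\tau). \tag{2.1}$$

The sum is the negative empirical log-likelihood ratio, whenever the latter is finite, for the constraints that $\tau$ lie between the two reweighted proportions in every class.

For $\lambda\ge0$, take the penalty

$$\Lambda_n=n\lambda+l_n\log p_n+(2L_n+2)\log(n+1).$$

Let $\mathcal C_n$ be the set of vectors $b$ that belong to some candidate with $R(q)\le\Lambda_n$. The selected model is

$$\hat S=\{k\le p_n:\ b_k\ne0\text{ for every }b\in\mathcal C_n\}. \tag{2.2}$$

Thus a variable is kept when the profile ratio without it exceeds the penalty.

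**2.1. Theorem.** *Assume (1.1) and (1.3). At every $n$ for which the sparsity and continuity condition C2 in Section 5 holds,*

$$P(\hat S\not\subset S)\le P(\beta\notin\mathcal C_n)\le e^{-n\lambda}(n+1)^{-2}.$$

To state the exponent, let $F(\cdot\mid X,U)$ be the conditional distribution function of $Y$, and put $F_q=F(q(X,U)\mid X,U)$. For $s\ge0$ and $\alpha=1/(1+s)$, define

$$G_s(F)=\Big\{\tau\Big(\frac F\tau\Big)^{\alpha}+(1-\tau)\Big(\frac{1-F}{1-\tau}\Big)^{\alpha}\Big\}^{1/\alpha},\qquad \Phi_s(q)=E\{1-\pi+\pi G_s(F_q)\},$$

$$\mathcal E(q,\lambda)=\sup_{s\ge0}\{-\log\Phi_s(q)-s\lambda\}. \tag{2.3}$$

In particular,

$$\mathcal E(q,0)=-\log E\Big\{1-\pi+\pi\Big(\frac{F_q}{\tau}\Big)^{\tau}\Big(\frac{1-F_q}{1-\tau}\Big)^{1-\tau}\Big\}.$$

Let $d=\lim d_n\le\infty$. For a nonempty closed interval $\mathcal I$, let $\mathcal Q_{k,\mathcal I}$ consist of the functions $x^Tb+g(u)$ such that $g$ is measurable, $b_k\in\mathcal I$, and $b$ has a finite support of size at most $d$. Put

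$$\mathcal E_{k,\mathcal I}(\lambda)=\inf_{q\in\mathcal Q_{k,\mathcal I}}\mathcal E(q,\lambda),\qquad \mathcal E(\lambda)=\min_{k\in S}\mathcal E_{k,\{0\}}(\lambda).$$

**2.2. Theorem.** *Assume (1.1), (1.3), the growth condition C1, and C3 (continuity of $F$ and $E\pi<1$). Then*

$$\limsup_n\frac1n\log P(S\not\subset\hat S)\le-\mathcal E(\lambda).$$

*More generally, for every $k$ and $\mathcal I$,*

$$\limsup_n\frac1n\log P(b_k\in\mathcal I\text{ for some }b\in\mathcal C_n)\le-\mathcal E_{k,\mathcal I}(\lambda). \tag{2.4}$$

These exponents cannot be improved. Let $\mathcal P$ be the set of laws that satisfy (1.1), (1.2) and C3, with polynomial $\theta$ and a finite support of size at most $d$. Call probabilities $\lambda$-*small* if they tend to zero and are at most $e^{-n\lambda+o(n)}$.

**2.3. Theorem.** *Let $P$ satisfy (1.1), (1.2) and C3. Let $\check S$ be any selector whose probability of including an inactive variable is $\lambda$-small under each law in $\mathcal P$. Then*

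$$\liminf_n\frac1n\log P(S\not\subset\check S)\ge-\mathcal E(\lambda).$$

*More generally, if a test rejects with $\lambda$-small probability under each law in $\mathcal P$ with $\beta_k\in\mathcal I$, then it accepts under $P$ with probability at least $\exp\{-n\mathcal E_{k,\mathcal I}(\lambda)+o(n)\}$.*

By Theorem 2.1 and C1, $\hat S$ satisfies the hypothesis of Theorem 2.3. Hence, under (1.2), C1 and C3, and for nonempty $S$,

$$\lim_n\frac1n\log P(S\not\subset\hat S)=-\mathcal E(\lambda).$$

One selector, which uses neither $F$ nor $\pi$, therefore attains the optimal exponent at every such law. Note that $\mathcal P$ imposes no smoothness on the error density, and optimality is relative to this class.

The exponent is positive under a natural identifiability condition.

**2.4. Proposition.** *Assume (1.1) and C3, that $\pi>0$ almost surely, and that the conditional $\tau$-quantile is unique. Then $\mathcal E(0)>0$ if and only if, for each $k\in S$, the variable $X^T\beta+\theta(U)$ is not a limit in probability of elements of $\mathcal Q_{k,\{0\}}$. For finite $p$, this holds if no nonzero linear combination of the covariates is a function of $U$. If $\mathcal E(0)>0$, then $\mathcal E(\lambda)>0$ for all small $\lambda$.*

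**2.5. Remark.** If $d_n\log(np_n)=o(n)$, one may take $K_n=\lceil\sqrt n\rceil$, $\zeta_n=1/\log\log n$, and $l_n\to\infty$ slowly enough. This single choice covers every Hölder function of every positive order, for large $n$. Any other prescribed modulus of continuity is covered by letting $\zeta_n$ decrease slowly enough.

## 3. Root-n estimation via balanced empirical likelihood

Put $\hat\beta_k=0$ for $k\notin\hat S$. To estimate the other coefficients, let $m=\lfloor n/2\rfloor$. Choose powers of two $K\asymp\sqrt n/\log^2n$ and $2^J\asymp n/\log^4n$.

On the first $n-m$ units, minimize $\sum\delta_i\rho_\tau(Y_i-X_{i\hat S}^Tb-g(U_i))$, where $\rho_\tau(y)=y\{\tau-I(y<0)\}$ and $g$ is constant on each of $K$ equal subintervals. Call the minimizer $(\bar\beta,\bar\theta)$. Relabel the last $m$ units $1,\dots,m$, keeping their order, and put $\bar\varepsilon_i=Y_i-X_{i\hat S}^T\bar\beta-\bar\theta(U_i)$.

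Fix $k\in\hat S$. Let $W_{i0}=(1,X_{i,\hat S\setminus k}^T)^T$. For $1\le j\le J$, let $W_{ij}$ be the vector of the $2^{j-1}$ Haar functions of level $j$ at $U_i$, normalized to take the values $0,\pm1$. For $0\le j\le J$, set

$$h_j=(2^j/m)^{1/2}\log n,\qquad \gamma_j=h_j/\log^2n,\qquad w_{ij}=I(|\bar\varepsilon_i|\le h_j)/(2h_j).$$

Let $[\,\cdot\,]$ denote truncation to $[-2,2]$. Starting from $D_{1j}=0$, define recursively

$$M_i=\sum_{j=0}^J\gamma_jD_{ij}^TW_{ij},\qquad a_i=X_{ik}-[M_i],\qquad D_{i+1,j}=D_{ij}+\delta_ia_iw_{ij}W_{ij}. \tag{3.1}$$

For a constant $\kappa>0$, put

$$T_i=\sum_{t\le i}\delta_ta_t^2,\qquad \omega_i=\big(1-\max\{T_i/(\kappa m),\,i/m\}\big)_+.$$

The auxiliary variables and their empirical log-likelihood ratio are

$$\eta_i(b)=\omega_i\delta_ia_i\{\tau-I(\bar\varepsilon_i\le0)-w_{i0}X_{ik}(b-\bar\beta_k)\},$$

$$\tilde R_k(b)=-2\max\Big\{\sum_{i=1}^m\log(mp_i)\ \Big|\ p_i\ge0,\ \sum p_i=1,\ \sum p_i\eta_i(b)=0\Big\}.$$

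Let $\hat\beta_k$ solve $\sum\eta_i(b)=0$. This equation is linear, with slope $-B_k$, where $B_k=\sum\omega_i\delta_ia_iw_{i0}X_{ik}$. If $B_k=0$, put $\hat\beta_k=\bar\beta_k$.

**3.1. Theorem.** *Assume (1.1), (1.3), conditions C1–C7 in Section 5, and $\mathcal E(\lambda)>0$. Then, for every $\kappa>0$,*

$$P(\hat S=S)\to1,\qquad \|\hat\beta-\beta\|=O_p(n^{-1/2}).$$

*There is also a $\kappa_0>0$, depending only on the overlap constant $\pi_0$ and the law of $(X_S,U)$, such that for $\kappa\le\kappa_0$ and $k\in S$,*

$$\frac{B_k(\hat\beta_k-\beta_k)}{\{\tau(1-\tau)\kappa m/3\}^{1/2}}\xrightarrow{d}N(0,1),\qquad \tilde R_k(\beta_k)\xrightarrow{d}\chi_1^2.$$

**3.2. Remark.** The recursion (3.1) makes the instruments nearly orthogonal to each Haar level, with the unknown error density as weight. Giving each level its own bandwidth is what allows every $r>1/2$. We do not claim that $\hat\beta$ is semiparametrically efficient.

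## 4. Comparison with the penalized quantile loss

In place of a simulation study, we give an exact comparison. Let $p=1$, $\tau=1/2$ and $Y=X+\varepsilon$. Let $X$ and $\varepsilon$ have the $t_5$ distribution, $U$ be uniform, and $\delta$ be Bernoulli$(1/2)$, all independent. Write $F_5$ for the $t_5$ distribution function. By Theorem 2.2 and Proposition 2.4, the selector (2.2) with $\lambda=0$ misses $X$ with exponent

$$\mathcal E(0)=-\log\Big[\tfrac12+\sup_tE\sqrt{F_5(t-X)\{1-F_5(t-X)\}}\Big]>0.$$

**4.1. Proposition.** *In this example, let $\check b$ minimize*

$$\sum\delta_i\rho_{1/2}(Y_i-bX_i-g(U_i))+\mathrm{pen}(b)$$

*over $|b|\le n$ and $g$ in a given linear space of dimension at most $n/4$. If $\mathrm{pen}(0)=0$ and $\mathrm{pen}(b)\ge\min(|b|,1)/n$, then $P(\check b=0)\ge cn^{-26}$ for some $c>0$ and all large $n$.*

The condition covers BIC, and also $n$ times the Lasso or SCAD penalty with any tuning parameter in $[1/n,1]$. In this example all of them have exponent zero.

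## 5. Proofs of Theorems

Below, $c$ and $C$ are positive constants that do not depend on $n$. The conditions are as follows.

**C1.** The sequences $d_n\ge1$ and $l_n$ are nondecreasing, $l_n\to\infty$, $\zeta_n\to0$, $K_n\zeta_n\to\infty$, and
$$(d_n+l_n)\log p_n+(d_n+K_n+L_n)\log n=o(n).$$

**C2.** $S\subset\{1,\dots,p_n\}$, $|S|\le d_n$, and $|\theta(u)-\theta(u')|\le\zeta_n$ whenever $|u-u'|\le1/K_n$. In Theorem 3.1 this is required for large $n$.

**C3.** $F(\cdot\mid X,U)$ is almost surely continuous, and $E\pi(X,U)<1$.

**C4.** $\theta$ is Hölder continuous with exponent $r\in(1/2,1]$. The density of $U$ is bounded above and away from zero on $[0,1]$.

**C5.** The conditional density $f(y\mid X,U)$ of $\varepsilon$ is bounded and Lipschitz in $y$, uniformly in $(X,U)$, and $f(0\mid X,U)\ge c$.

**C6.** $\pi(X,U)\ge\pi_0>0$.

**C7.** $|X_k|\le1$ for $k\in S$, and $E\,\mathrm{Var}(X_S\mid U)$ is positive definite.

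Conditions C4–C7 are used only for Theorem 3.1. They include lower bounds and an identifiability requirement that are not listed in [6].

Let $\mathcal F_{i-1}$ be generated by all variables of the units before $i$, and let $\mathcal G_i$ add $(X_i,U_i,\xi_i)$. Given $\mathcal G_i$, the indicator $\delta_i$ is known and $Y_i$ has distribution function $F(\cdot\mid X_i,U_i)$. For $\sigma\in\{0,1\}$, put

$$\ell(\varphi,\sigma)=\Big(\frac\varphi\tau\Big)^\sigma\Big(\frac{1-\varphi}{1-\tau}\Big)^{1-\sigma},\qquad \Psi_s(F,\varphi)=F\ell(\varphi,1)^{-s}+(1-F)\ell(\varphi,0)^{-s}.$$

Differentiation shows that $G_s(F)=\inf_{0<\varphi<1}\Psi_s(F,\varphi)$. For $0<F<1$, the infimum is attained at

$$\varphi_s(F)=\{F\tau^s/G_s(F)\}^{1/(1+s)}.$$

The same formula defines $\varphi_s(0)=0$ and $\varphi_s(1)=1$. As a power mean, $G_s(F)$ decreases in $s$ from $1$ to $G_\infty(F)=e^{-\mathrm{kl}(\tau,F)}$. By Dini's theorem the convergence is uniform, so $G$ is jointly continuous on $[0,\infty]\times[0,1]$. Under C3, $\Phi_s(q)\in[\Phi_*,1]$, where $\Phi_*=1-E\pi>0$.

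### Proof of Theorem 2.1

Let $q^*$ be the candidate with $b=\beta$ whose step function equals $\theta$ at the left end of each subinterval. By C2, it is within $\zeta_n$ of $x^T\beta+\theta(u)$. Hence the proportion $\hat F_\nu$ of complete cases in class $\nu$ with $\varepsilon_i\le0$ lies in $[F_\nu^-,F_\nu^+]$.

Fix $A$, and let $\nu(i)$ be the class of unit $i$. For a fixed vector $\varphi=(\varphi_\nu)$ with entries in $[0,1]$, put

$$\Pi(\varphi)=\prod_i\ell(\varphi_{\nu(i)},I(\varepsilon_i\le0))^{\delta_i}.$$

The $i$th factor has mean one given $\mathcal G_i$, so $E\Pi(\varphi)=1$. Moreover, $\exp\{\sum N_\nu\mathrm{kl}(\hat F_\nu,\tau)\}=\Pi(\hat F)$, where $\hat F_\nu=0$ for empty classes. Each $\hat F_\nu$ lies in a fixed set of at most $(n+1)^2$ fractions. Summing over these values and over $A$ gives

$$Ee^{R(q^*)}\le p_n^{l_n}(n+1)^{2L_n}.$$

Markov's inequality bounds $P(\beta\notin\mathcal C_n)$ as claimed. Finally, $\beta\in\mathcal C_n$ implies $\hat S\subset S$. □

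**5.1. Lemma.** *Assume C1, fix $k$ and $\mathcal I$, and put $d'=d_n+K_n+1$. There is a deterministic family of $e^{o(n)}$ rules with the following properties. Each rule reads the triples of a prescribed set of at most $d'$ units, and returns either nothing or a candidate with $b_k\in\mathcal I$. Every value of $R$ on such candidates is attained at the output of some rule.*

*Proof.* Fix a set $T$ of at most $d_n$ indices. For candidates supported in $T$, write $q(X_i,U_i)=v_i^Tz$, where $z\in\mathbb R^{|T|+K_n}$. The value $R(q)$ is determined by which of the inequalities $v_i^Tz\ge y$ hold, where $y$ runs over $Y_i\pm\zeta_n$ and the grid points. There are at most $nL_n$ of them.

Take a pattern of truth values realized with $b_k\in\mathcal I$. Consider the polyhedron of pairs $(z,z_0)$ defined by:

- $z_0\ge1$ and $b_k\in z_0\mathcal I$;
- $v_i^Tz-yz_0\ge0$ for each inequality that holds;
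- $v_i^Tz-yz_0\le-1$ for each inequality that fails.

It is nonempty, by scaling. Its point of least norm lies in the span of the normals of the active constraints. That point is therefore the least-norm solution of at most $d'$ of the constraints, taken as equations. The ratio $z/z_0$ at this point realizes the same pattern, and its $k$th coefficient lies in $\mathcal I$.

A rule consists of $T$ and such a list of equations. It returns $z/z_0$ when this is defined and admissible. There are at most $(p_n+1)^{d_n}(2nL_n+4)^{d'}=e^{o(n)}$ rules. □

### Proof of Theorem 2.2

It suffices to prove (2.4), because $S$ is finite. Fix $t>0$.

*Step 1: truncation.* There is $\bar s<\infty$ such that restricting (2.3) to $s\le\bar s$ loses at most $t$, for every $q$. For $\lambda>0$, take $\bar s=-\lambda^{-1}\log\Phi_*$. For $\lambda=0$, use the uniform convergence of $G_s$ to $G_\infty$.

For $0<\varphi_*<\min(\tau,1-\tau)$, let $G_s^*(F)$ be the minimum of $\Psi_s(F,\cdot)$ over $[\varphi_*,1-\varphi_*]$. Taking $\varphi=\tau$ shows that $G_s^*\le1$. By Dini's theorem, we can choose $\varphi_*$ so that $G_s^*\le G_s+t\Phi_*$ on $[0,\bar s]\times[0,1]$. On these ranges, $\Psi_s$ and $G_s^*$ are Lipschitz in $F$ with constant $C_*=\varphi_*^{-\bar s}$.

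*Step 2: approximation by classes.* Take $A=\{1,\dots,\min(l_n,p_n)\}$. Let $F_n(y)$ be the conditional expectation of $F(y)=F(y\mid X,U)$ given the grid intervals that contain $U$ and $X_j$, $j\in A$. These $\sigma$-fields increase to $\sigma(X,U)$. Thus $F_n(y)\to F(y)$ almost surely for all rational $y$. The convergence is uniform in $y$, because $F$ is a continuous distribution function.

Let $y_*$ be the left end of the grid interval containing $y$, with $y_*=-l_n$ for $y<-l_n$. By bounded convergence,

$$\Omega_n=E\sup_y\{|F(y)-F_n(y_*)|+F(y+\zeta_n)-F(y-\zeta_n)\}\to0.$$

*Step 3: one candidate.* Fix a candidate $q$ with $b_k\in\mathcal I$. Choose $s\le\bar s$ with

$$-\log\Phi_s(q)-s\lambda\ge\mathcal E_{k,\mathcal I}(\lambda)-t.$$

The quantity $\tilde F=F_n(q(X,U)_*)$ is constant on each class. On class $\nu$, let $\varphi_\nu$ minimize $\Psi_s(\tilde F,\cdot)$ over $[\varphi_*,1-\varphi_*]$. Let $H_i$ be the smaller of the two values

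$$\log\ell\big(\varphi_{\nu(i)},I\{Y_i\le q(X_i,U_i)\pm\zeta_n\}\big).$$

Then $H_i\ge\log\varphi_*$. For all $F$ and $\varphi$,

$$\mathrm{kl}(F,\tau)\ge F\log\ell(\varphi,1)+(1-F)\log\ell(\varphi,0).$$

The right side is linear in $F$, so $R(q)\ge\sum\delta_iH_i$. Step 1 also gives

$$E(e^{-sH_i}\mid\mathcal G_i)\le G_s^*(F_q)+2C_*|F_q-\tilde F|+C_*\{F(q+\zeta_n)-F(q-\zeta_n)\},$$

with the right side evaluated at $(X_i,U_i)$. Since $G_s^*\le1$ and $\pi_i\ge\pi(X_i,U_i)$, it follows that

$$E(e^{-s\delta_iH_i}\mid\mathcal F_{i-1})\le\Phi_s(q)+t\Phi_*+2C_*\Omega_n\le e^{2t}\Phi_s(q). \tag{5.1}$$

The last inequality holds for all $n$ beyond a value that does not depend on $q$.

*Step 4: all candidates.* Take a rule from Lemma 5.1 and condition on the triples that it reads. Its output $q$ is then fixed. For every other unit $i$, the variables $(X_i,U_i,Y_i,\xi_i)$ are independent of those triples and of $\mathcal F_{i-1}$ jointly. So (5.1) remains valid for these units. By Markov's inequality, the conditional probability of $R(q)\le\Lambda_n$ is at most

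$$\exp\{s(\Lambda_n-d'\log\varphi_*)\}\,e^{2nt}\,\Phi_s(q)^{n-d'}\le\exp\{-n\mathcal E_{k,\mathcal I}(\lambda)+3nt+o(n)\}.$$

Here we used $\Lambda_n=n\lambda+o(n)$, $d'=o(n)$, $s\le\bar s$ and $\Phi_s\ge\Phi_*$. The $o(n)$ term does not depend on $q$. Sum over the $e^{o(n)}$ rules and let $t\downarrow0$. □

### Proof of Theorem 2.3

The first claim follows from the second, applied to the test that rejects when $k\in\check S$.

We use the following change of measure. Suppose that $\mathrm{KL}(P'\|P'')<\infty$, and that events $\mathcal A_n$ have probability bounded away from zero under i.i.d. sampling from $P'$. The law of large numbers for the log-likelihood ratio then gives

$$P''(\mathcal A_n)\ge\exp\{-n\,\mathrm{KL}(P'\|P'')+o(n)\}. \tag{5.2}$$

This also holds along subsequences. All divergences refer to the law of $(X,U,\delta,\delta Y)$.

Every measurable $g$ is an almost sure limit of polynomials. By the continuity of $F$ and the joint continuity of $G$, the infimum $\mathcal E_{k,\mathcal I}(\lambda)$ is unchanged if $g$ is restricted to polynomials. Fix such a $q\in\mathcal Q_{k,\mathcal I}$, and let $\sigma=I\{Y\le q(X,U)\}$.

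For $0\le s\le\infty$, define a law $Q_s$ as follows.

- The triple $(X,U,\delta)$ has density $\{1-\delta+\delta G_s(F_q)\}/\Phi_s(q)$ relative to its law under $P$.
- Given $(X,U,\delta)$, the variable $\sigma$ is Bernoulli$(\tau)$.
- Given $(X,U,\delta,\sigma)$, the law of $Y$ is its $P$-law given $(X,U,\sigma)$. If that value of $\sigma$ has conditional $P$-probability zero, use a uniform law on the required side of $q$.

Then $Q_s\in\mathcal P$, with quantile function $q$. So the test has $\lambda$-small rejection probability under $Q_s$.

Suppose first that $\lambda=0$. Since $\log G_\infty(F)+\mathrm{kl}(\tau,F)=0$, we have

$$\mathrm{KL}(Q_\infty\|P)=-\log\Phi_\infty(q)=\mathcal E(q,0).$$

The test accepts with probability tending to one under $Q_\infty$, and (5.2) gives the bound with exponent $\mathcal E(q,0)$.

Now let $0<\lambda'<\lambda$. For finite $s$, define $P_s$ like $Q_s$, but with $\sigma$ Bernoulli$(\varphi)$, where $\varphi=\varphi_s(F_q)$. The formula for $\varphi_s$ gives

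$$\frac{dP_s}{dQ_s}=\ell(\varphi,\sigma)^\delta,\qquad \frac{dP_s}{dP}=\frac{\ell(\varphi,\sigma)^{-s\delta}}{\Phi_s(q)}.$$

Consequently,

$$\Gamma(s):=\mathrm{KL}(P_s\|Q_s)=\frac{E\{\pi G_s(F_q)\,\mathrm{kl}(\varphi,\tau)\}}{\Phi_s(q)},\qquad \mathrm{KL}(P_s\|P)=-\log\Phi_s(q)-s\Gamma(s).$$

By bounded convergence, $\Gamma$ is continuous. Since $\mathrm{KL}(P_s\|P)\ge0$, we have $\Gamma(s)\le-s^{-1}\log\Phi_*\to0$.

If $\Gamma(0)\le\lambda'$, take $s=0$. Otherwise take $s$ with $\Gamma(s)=\lambda'$. In both cases

$$\mathrm{KL}(P_s\|Q_s)\le\lambda',\qquad \mathrm{KL}(P_s\|P)\le\mathcal E(q,\lambda').$$

The rejection probability under $P_s$ tends to zero, for otherwise (5.2) would contradict $\lambda$-smallness under $Q_s$. A second use of (5.2) bounds the acceptance probability under $P$ from below by $\exp\{-n\mathcal E(q,\lambda')+o(n)\}$. The function $\mathcal E(q,\cdot)$ is finite and convex, so we may let $\lambda'\uparrow\lambda$.

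In both cases, taking the infimum over $q$ completes the proof. □

### Proof of Proposition 2.4

We have $\mathcal E(q_j,0)\to0$ if and only if $E[\pi\{1-e^{-\mathrm{kl}(\tau,F_{q_j})}\}]\to0$. As $\pi>0$, this means that $F_{q_j}\to\tau$ in probability. By continuity of $F$ and uniqueness of the quantile, it is equivalent to $q_j\to X^T\beta+\theta(U)$ in probability.

Let $p$ be finite, and suppose that this convergence holds with $q_j\in\mathcal Q_{k,\{0\}}$, $k\in S$. Divide by $\|b_j-\beta\|\ge|\beta_k|$ and pass to a subsequence. For some unit vector $v$, the variable $v^TX$ is then a limit in probability of functions of $U$. Hence it is a function of $U$.

Finally, Step 1 above, with $\lambda=0$, gives $\mathcal E(\lambda)\ge\mathcal E(0)-t-\bar s\lambda$ for every $\lambda\ge0$. □

We turn to Theorem 3.1. By Theorems 2.1 and 2.2, $P(\hat S=S)\to1$. It therefore suffices to study the construction of Section 3 with $S$ in place of $\hat S$.

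Let $X_S'$ be a conditionally independent copy of $X_S$ given $U$. For unit vectors $v$, the variable $v^T(X_S-X_S')$ is bounded, and its second moment is bounded below by C7. The triangle inequality then gives $c_1\in(0,1]$ such that

$$P\{|v^TX_S+g(U)|\ge c_1\|v\|\}\ge c_1\quad\text{for all }v\text{ and measurable }g. \tag{5.3}$$

Write $\psi(y)=\tau-I(y\le0)$ and $\varrho_n=(n\log n)^{-1/4}$.

**5.2. Lemma.** *Under C4–C7, with probability tending to one,*

$$\|\bar\beta-\beta_S\|_1+\|\bar\theta-\theta\|_\infty\le2\varrho_n. \tag{5.4}$$

*Proof.* Let $\theta^*$ be a step approximation of $\theta$ such that $e=\theta^*-\theta$ is $O(K^{-r})$ uniformly. Put $\sigma_n=(K/n)^{1/2}+K^{-r}=o(\varrho_n)$. Consider $t=v^TX_S+g(U)$, where $g$ is a step function, on the sphere $\|v\|+\|g\|_2=A\sigma_n$, with $A\ge1$ fixed. There $\|t\|_\infty\le CA\sqrt K\sigma_n\to0$, and $Et^2\ge cA^2\sigma_n^2$ by (5.3).

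Knight's identity [23] reads

$$\rho_\tau(\varepsilon-y)-\rho_\tau(\varepsilon)=-y\psi(\varepsilon)+Q(\varepsilon,y),\qquad Q(\varepsilon,y)=\int_0^y\{I(\varepsilon\le z)-I(\varepsilon\le0)\}\,dz\ge0.$$

By C5, $E\{Q(\varepsilon,y)\mid X,U\}\asymp y^2$ for small $y$. The indicators $\delta_i^0=I(\xi_i\le\pi_0)\le\delta_i$ are i.i.d. and independent of the triples. Let $\mathbb P$ denote the average over the first $n-m$ units. Moving from $(\beta_S,\theta^*)$ by $(v,g)$ increases the average loss by at least

$$-|\mathbb P\,\delta t\psi(\varepsilon)|+\mathbb P\,\delta^0Q(\varepsilon,e+t)-\mathbb P\,Q(\varepsilon,e).$$

In an orthonormal basis, each coordinate of the first term is a martingale average. Its supremum over the sphere thus has mean at most $CA\sigma_n(K/n)^{1/2}$. The last term has mean $O(\sigma_n^2)$ in absolute value.

The middle term has mean at least $cA^2\sigma_n^2-C\sigma_n^2$. The map $Q(\varepsilon,\cdot)$ is 1-Lipschitz and vanishes at zero. Symmetrization and contraction [24, Theorem 4.12] therefore bound the expected supremum of its deviation by four times the Rademacher average of $e+t$. This is at most $CA\sigma_n^2$.

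For large $A$, the increase is thus positive on the whole sphere with probability at least $1-C/A$. By convexity, $\|\bar\beta-\beta_S\|=O_p(\sigma_n)$.

Next fix one of the $K$ subintervals and $y=\pm\varrho_n$. Sum $\delta_i\{I(\varepsilon_i\le y)-\tau\}$ over the units whose $U_i$ lies in it. Given $\mathcal F_{i-1}$, the contribution of unit $i$ has a mean with the sign of $y$ and of size at least $c\varrho_n/K$. Its conditional variance is at most $C/K$.

Freedman's inequality [25] bounds the upper tail at $x$ by $\exp\{-x^2/(2v+4x)\}$, for a martingale with increments at most $2$ and total conditional variance at most $v$. Hence the sum fails to have the sign of $y$ with probability at most $\exp\{-c(\log n)^{3/2}\}$.

So, with probability tending to one, the sample $\tau$-quantiles of the complete-case errors lie in $[-\varrho_n,\varrho_n]$ on every subinterval. On each subinterval, $\bar\theta$ is a sample $\tau$-quantile of $Y_i-X_{iS}^T\bar\beta$. Therefore

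$$\|\bar\theta-\theta\|_\infty\le\varrho_n+\|\bar\beta-\beta_S\|_1+CK^{-r},$$

which proves (5.4). □

From now on, condition on the first $n-m$ units and assume (5.4). Put $e_i=\bar\varepsilon_i-\varepsilon_i$ and $f_i=f(-e_i\mid X_i,U_i)$. Then $|e_i|\le2\varrho_n$ and $c\le f_i\le C$. By C5,

$$E(w_{ij}\mid\mathcal G_i)=f_i+O(h_j),\qquad E(w_{ij}^2\mid\mathcal G_i)\le C/h_j.$$

Thus, for uniformly bounded $\mathcal G_i$-measurable $y_i$,

$$E\Big|\sum_iy_i(w_{ij}-f_i)\Big|\le C\{mh_j+(m/h_j)^{1/2}\}. \tag{5.5}$$

Note that $|a_i|\le3$, $\sum_jh_j\le C/\log n$ and $\sum_j\gamma_j/h_j\le C/\log n$. The weights $\omega_i$ are $\mathcal G_i$-measurable and nonincreasing, with increments at most $C/m$ and $\omega_m=0$.

**5.3. Lemma.** *Under C4–C7 and (5.4),*

$$\sum_{i\le m}E\|\gamma_jD_{ij}\|_1\le C2^jm\quad(0\le j\le J),\qquad P(B_k\ge cm)\to1.$$

*Moreover, $T_i\ge2\kappa_0i-o_p(m)$ uniformly in $i$, where $\kappa_0=\pi_0c_1^3/2$.*

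*Proof.* Put $M_{ij}=\gamma_jD_{ij}^TW_{ij}$ and $\mu_i=E(|M_i|\mid\mathcal F_{i-1})$. Given $\mathcal F_{i-1}$, we have $M_i=v^TX_{iS}+g(U_i)$ with $v_k=0$. By (5.3), $\|v\|\le C\mu_i$, and then $\int|g|\le C\mu_i$ by C4. The level-$j$ Haar coefficients of $g$ have $\ell_1$ norm at most $2^j\int|g|$. Hence

$$\|\gamma_jD_{ij}\|_1\le C2^j\mu_i,\qquad E(|M_{ij}|\mid\mathcal F_{i-1})\le C\mu_i. \tag{5.6}$$

Let $V_i=\sum_j\gamma_j\|D_{ij}\|^2$. By (3.1),

$$V_{i+1}-V_i=2\delta_if_ia_iM_i+2\delta_ia_i\sum_j(w_{ij}-f_i)M_{ij}+\delta_ia_i^2\sum_j\gamma_jw_{ij}^2\|W_{ij}\|^2. \tag{5.7}$$

Since $|X_{ik}|\le1$, we have $a_iM_i\le3-|M_i|$. By C6, the first term in (5.7) has conditional mean at most $C-c\mu_i$ given $\mathcal F_{i-1}$. By (5.6), the other two have conditional mean at most $C(\mu_i+1)/\log n$. For large $n$, therefore,

$$E(V_{i+1}-V_i\mid\mathcal F_{i-1})\le C-c\mu_i.$$

As $V_1=0$ and $V_i\ge0$, we obtain $EV_i\le Cm$ and $\sum E\mu_i\le Cm$. With (5.6), this proves the first claim.

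Next, $|a_i|\ge\min(|X_{ik}-M_i|,1)$. By (5.3), $E(\delta_ia_i^2\mid\mathcal F_{i-1})\ge2\kappa_0$, and Doob's inequality gives the claim on $T_i$. Since $\omega_i\ge1/2$ while $i\le m/2$ and $T_i\le\kappa m/2$, it follows that

$$P\Big(\sum\omega_i\delta_ia_i^2\ge cm\Big)\to1. \tag{5.8}$$

Now multiply (5.7) by $\omega_i$ and sum over $i$. The left side is nonnegative, by summation by parts. The last terms contribute $O_p(m/\log n)$, and so do the conditional means of the middle terms given $\mathcal G_i$. By Minkowski's inequality and the Cauchy–Schwarz inequality, the conditional variance of the $i$th middle term is at most

$$C\Big(\sum_jh_j^{-1/2}\gamma_j\|D_{ij}\|\Big)^2\le CV_i\sum_j\gamma_j/h_j\le CV_i/\log n.$$

The centered middle terms thus contribute $O_p(m/\sqrt{\log n})$. We conclude that

$$\sum\omega_i\delta_if_ia_iM_i\ge-o_p(m).$$

When $|M_i|>2$, the signs of $a_i$ and $M_i$ are opposite. Hence in all cases

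$$a_iX_{ik}=a_i^2+a_i[M_i]\ge a_i^2+a_iM_i.$$

Together with (5.8), and (5.5) for $j=0$, this gives $P(B_k\ge cm)\to1$. □

### Proof of Theorem 3.1

By C5, $E\{\psi(\bar\varepsilon_i)\mid\mathcal G_i\}=f_ie_i+O(\varrho_n^2)$, and $\psi(\bar\varepsilon_i)-\psi(\varepsilon_i)$ has conditional variance $O(\varrho_n)$. Since $m\varrho_n^2=o(\sqrt m)$,

$$\sum\eta_i(\beta_k)=\sum\omega_i\delta_ia_i\psi(\varepsilon_i)+\sum\omega_i\delta_ia_i\{f_ie_i-w_{i0}X_{ik}(\beta_k-\bar\beta_k)\}+o_p(\sqrt m). \tag{5.9}$$

Expanding $\theta-\bar\theta$ in the Haar basis gives

$$e_i=X_{ik}(\beta_k-\bar\beta_k)+\sum_{j=0}^J\Delta_j^TW_{ij}+O(2^{-Jr}).$$

For $2^j\le K$, (5.4) gives $\|\Delta_j\|_\infty\le C\varrho_n$. For $2^j>K$, the coefficients of $\bar\theta$ vanish, and C4 gives $\|\Delta_j\|_\infty\le C2^{-jr}$.

The remainder of this expansion contributes $O(m2^{-Jr})=o(\sqrt m)$ to (5.9), because $r>1/2$. By (5.5), the terms with $X_{ik}$ contribute $O_p(\varrho_nm^{3/4})=o_p(\sqrt m)$.

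At level $j$, replace $f_i$ by $w_{ij}$ using (5.5). Summation by parts gives

$$\sum_i\omega_i\delta_ia_iw_{ij}W_{ij}=\sum_{i=2}^m(\omega_{i-1}-\omega_i)D_{ij}.$$

By Lemma 5.3, this vector has expected $\ell_1$ norm at most $C2^j/\gamma_j$. All levels together therefore contribute, in expected absolute value, at most

$$C\sum_j\|\Delta_j\|_\infty\{(2^jm)^{1/2}\log n+m^{3/4}2^{-j/4}\}\le C\sqrt m\,(\sqrt K\varrho_n+K^{1/2-r})\log n+Cm^{3/4}\varrho_n.$$

The right side is $o(\sqrt m)$. We have shown that

$$B_k(\hat\beta_k-\beta_k)=\sum\eta_i(\beta_k)=\sum\omega_i\delta_ia_i\psi(\varepsilon_i)+o_p(\sqrt m). \tag{5.10}$$

The last sum is a martingale with bounded increments, so it is $O_p(\sqrt m)$. Lemma 5.3 now gives root-$n$ consistency.

Let $\kappa\le\kappa_0$. By Lemma 5.3, $T_m\ge\kappa m$ with probability tending to one, and $\omega_i=(1-T_i/(\kappa m))_++o_p(1)$ uniformly in $i$. A Riemann sum gives

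$$\sum\omega_i^2\delta_ia_i^2=\kappa m/3+o_p(m).$$

The martingale in (5.10), divided by $\sqrt m$, has increments tending uniformly to zero. Its total conditional variance tends in probability to $\tau(1-\tau)\kappa/3$. The martingale central limit theorem [26, Corollary 3.1] gives the normal limit.

Finally, $\max_i|\eta_i(\beta_k)|\le C(1+\varrho_n/h_0)=o(\sqrt m)$, and

$$E\sum\{\eta_i(\beta_k)-\omega_i\delta_ia_i\psi(\varepsilon_i)\}^2\le Cm(\varrho_n+\varrho_n^2/h_0)=o(m).$$

Thus $m^{-1}\sum\eta_i(\beta_k)^2\to\tau(1-\tau)\kappa/3$ in probability. The $\eta_i(\beta_k)$ take both signs with probability tending to one, since otherwise $\sum\eta_i^2\le\max|\eta_i|\cdot|\sum\eta_i|=o_p(m)$.

These facts and $\sum\eta_i=O_p(\sqrt m)$ are all that Owen's expansion [27, proof of Theorem 1] uses. It gives

$$\tilde R_k(\beta_k)=\frac{(\sum\eta_i)^2}{\sum\eta_i^2}+o_p(1),$$

and the chi-square limit follows. □

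### Proof of Proposition 4.1

Let $\check g$ minimize the loss at $b=0$. There are subgradients $\psi_i\in[-1/2,1/2]$, depending only on the $(Y_j,U_j,\delta_j)$, such that $\sum\delta_i\psi_ig(U_i)=0$ for every $g$ in the space. At nonzero residuals, $|\psi_i|=1/2$.

By convexity, the loss at $(b,g)$ is at least the loss at $(0,\check g)$ minus $b\sum\delta_i\psi_iX_i$. Hence $\check b=0$ whenever $|\sum\delta_i\psi_iX_i|<n^{-2}$.

With probability tending to one there are more than $n/4$ complete cases. Almost surely one of them then has a nonzero residual; let $i^*$ be the first. Also, with probability tending to one, $\max_j|Y_j|\le n$ and $\max_{j\ne i^*}|X_j|\le n$.

Condition on all $(Y_j,U_j,\delta_j)$ and on $X_j$, $j\ne i^*$. The density of $X_{i^*}$ is proportional to $f_5(x)f_5(Y_{i^*}-x)$, where $f_5$ is the $t_5$ density. On the event above, it is at least $cn^{-24}$ for $|x|\le2n^2$. The required inequality holds when $X_{i^*}$ falls in an interval of length $4n^{-2}$ inside this range. □
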